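# The Price of Linear Speedup in Decentralized Finite-Sum Optimization over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strongly convex optimization over a time-varying network in which every node holds a finite sum. Metelev et al. (2024) proposed the method ADOM+VR for this problem and left its optimality open, since their lower bound concerns a larger function class. We prove upper and lower bounds in the same class, and they show that communication and computation have to be traded against each other. Our method WALK-VR has a parameter $S\ge1$. For $S=1$ it has the communication complexity of ADOM+VR, and its oracle complexity is never larger and can be smaller by the square root of the local sample size. A larger $S$ divides the remaining overhead above linear speedup by $S$ and multiplies the number of rounds by only $O(\sqrt{\log 2S})$. We prove that this factor is necessary for first-order methods that cannot foresee the network. The two bounds match when the network condition number $\chi$ is bounded, and for general $\chi$ when $S\ge\chi^2$.

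## 1 Introduction

### 1.1 Decentralized optimization

A group of $m$ nodes has to solve

$$\min_{x\in\mathbb R^d}\ F(x):=\frac1m\sum_{i=1}^mF_i(x),\tag{1}$$

where only node $i$ can access $F_i$. Nodes exchange messages with their neighbors in a graph that may change in every round. Let each $F_i$ be $L$-smooth and $\mu$-strongly convex, put $\kappa=L/\mu$, and let $\chi$ be the condition number of the network. Then $\Theta(\chi\sqrt\kappa\log\frac1\varepsilon)$ rounds are necessary and sufficient (Kovalev et al., 2021).

### 1.2 Variance reduction

In learning problems the local functions are averages over data,

$$F_i(x)=\frac1n\sum_{j=1}^nf_{ij}(x),\tag{2}$$

and computation is measured in evaluations of $\nabla f_{ij}$. Let $\bar L\in[L,nL]$ bound the average smoothness of the summands at each node, and put $\bar\kappa=\bar L/\mu$. One machine holding all the data needs $O((mn+\sqrt{mn\bar\kappa})\log\frac1\varepsilon)$ evaluations (Allen-Zhu, 2017). We say that a decentralized method has *linear speedup* if it divides this work evenly, so that each node makes $O((n+\sqrt{n\bar\kappa/m})\log\frac1\varepsilon)$ calls.

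### 1.3 Decentralized optimization and variance reduction

ADOM+VR (Metelev et al., 2024) solves (1)–(2) with the optimal number of rounds and $O((n+\sqrt{n\bar\kappa})\log\frac1\varepsilon)$ calls per node. This oracle bound does not improve with $m$. The accompanying lower bound lets the strong convexity constants of the nodes differ by a factor of order $m$, which the upper bound does not allow. Metelev et al. ask for a lower bound in the correct class and for an optimal primal method. We address both questions for time-varying networks. Factors $\log\frac1\varepsilon$ are omitted in the following summary.

- **Algorithm.** For a parameter $S\ge1$, WALK-VR (Algorithm 1) uses
$$O\Big(n+\sqrt{\frac{n\bar\kappa}m}+\frac{\bar\kappa}{S\sqrt\kappa}\Big)\ \text{calls per node and}\quad O\big(\chi\sqrt{\kappa\log 2S}\big)\ \text{rounds}.$$
Since $\bar\kappa/\sqrt\kappa\le\sqrt{n\bar\kappa}$, the case $S=1$ already improves on ADOM+VR.

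- **Lower bound.** In the same class, every first-order method with at most $\bar\kappa/(S\sqrt\kappa)$ calls per node needs $\Omega(\chi\sqrt{\kappa\log(2+S/\chi)})$ rounds. To our knowledge, this is the first lower bound for this class that couples the two complexities.

- **Optimality.** In general, no method is optimal in both complexities at once. For example, if $\bar L=nL$ and $\kappa\ge m\ge\chi^4$, then linear speedup costs $\Theta(\chi\sqrt{\kappa\log m})$ rounds.

## 2 Related Work

The optimal numbers of rounds for (1) are due to Scaman et al. (2017) for static networks and to Kovalev et al. (2021) for time-varying ones. The latter rate is also attained by accelerated gradient tracking (Li and Lin, 2024). Dvinskikh et al. (2026) interpolate between the two rates for slowly varying networks.

For finite sums over static graphs, the dual method ADFS (Hendrikx et al., 2021) and the primal method Acc-VR-EXTRA (Li et al., 2022) use the optimal number of rounds, but their cost per node does not decrease with $m$. CESAR (Liu et al., 2024) lowers the total oracle cost to the single-machine level. It is designed for static graphs and pays logarithmic factors in communication. The closest result for time-varying graphs is that of Metelev et al. (2024). Their paper also treats nonconvex problems, which we do not consider.

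Kovalev et al. (2026) and Yarmoshik and Klimenko (2026) prove communication lower bounds with an extra logarithm, for static and time-varying networks respectively. Their logarithm comes from unequal conditioning of the nodes and is present for any amount of local computation. In our class all nodes have the same constants, and the extra factor is caused only by the oracle budget.

| Algorithm | Comp. | Comm. |
|---|---|---|
| Acc-VR-EXTRA (Li et al., 2022) | $n+\sqrt{n\bar\kappa}$ | $\sqrt{\chi\kappa}$ (a) |
| CESAR (Liu et al., 2024) | $n+\sqrt{n\bar\kappa/m}$ (b) | $\sqrt{\chi\kappa}$ (a, b) |
| ADOM+VR (Metelev et al., 2024) | $n+\sqrt{n\bar\kappa}$ | $\chi\sqrt\kappa$ |
| WALK-VR (Theorem 4.1) | $n+\sqrt{n\bar\kappa/m}+\frac{\bar\kappa}{S\sqrt\kappa}$ | $\chi\sqrt{\kappa\log2S}$ |
| Lower bound (Theorem 5.1) | if at most $\frac{\bar\kappa}{S\sqrt\kappa}$ | then at least $\chi\sqrt{\kappa\log(2+S/\chi)}$ |

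*Table 1: Oracle calls per node and communication rounds, without constants and $\log\frac1\varepsilon$. (a) Static networks only. (b) Further logarithms are hidden, and calls are averaged over nodes.*

## 3 Notation and Assumptions

For a stack $x=(x_1,\dots,x_m)$ of local vectors we write

$$\bar x=\frac1m\sum_ix_i,\qquad|x|^2=\frac1m\sum_i\|x_i\|^2,\qquad|x|_\perp^2=\frac1m\sum_i\|x_i-\bar x\|^2,$$

and $\nabla\mathbf F(x)=(\nabla F_1(x_1),\dots,\nabla F_m(x_m))$. A single vector is identified with the stack of its copies. The minimizer of $F$ is $x^*$.

**Assumption 3.1.** Every $F_i$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 3.2.** Every $f_{ij}$ is convex and $L_{ij}$-smooth, and $\frac1n\sum_jL_{ij}\le\bar L$ for all $i$, where $L\le\bar L\le nL$.

**Assumption 3.3.** Round $t$ has a graph $\mathcal G^t$ and a gossip matrix $\mathbf W(t)$, which do not depend on the random choices of the algorithm, such that:

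1. off-diagonal entries of $\mathbf W(t)$ are nonzero only on edges of $\mathcal G^t$;
2. the matrix $\mathbf M(t)=\mathbf I-\mathbf W(t)$ is doubly stochastic;
3. $|\mathbf M(t)x|_\perp^2\le(1-\chi^{-1})|x|_\perp^2$ for all $x$.

These are the assumptions of ADOM+VR, with the addition that $\mathbf M(t)$ has nonnegative entries. This holds for the standard choice of $\mathbf W(t)$, a graph Laplacian divided by its largest eigenvalue. Each node knows the weights of its current edges.

We write $\mathrm{Mix}_\rho$ for multiplication by the matrices $\mathbf M(t)$ of the next $\lceil\chi\ln(1/\rho)\rceil$ rounds. It preserves the mean and satisfies $|\mathrm{Mix}_\rho(x)|^2_\perp\le\rho|x|^2_\perp$.

All nodes start at a point $x_{\rm in}$. Put $R_0=|\nabla\mathbf F(x_{\rm in})|/\mu$, so that $R_0\ge\|x_{\rm in}-x^*\|$. A random stack $x$ is an *$\varepsilon$-solution* if $\mathbb E|x-x^*|^2\le\varepsilon R_0^2$. We denote by $N_c$ the expected number of rounds, and by $N_s$ the largest expected number of oracle calls at a node.

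## 4 Algorithm

When only a fraction $1/S$ of the nodes compute at a time, spreading their results by gossip takes about $\chi\log S$ rounds. Doing this in every iteration of an accelerated method would multiply communication by $\log S$. We instead make each iteration more productive. The method has three parts.

**Sampled differences.** For $\lambda>0$, node $i$ draws independent Bernoulli variables $\xi_j$ with means $\pi_j=\min\{1,L_{ij}/(n\lambda)\}$ and forms

$$\Gamma_i^\lambda(x,y)=\sum_{j:\,\xi_j=1}\frac{\nabla f_{ij}(x)-\nabla f_{ij}(y)}{n\pi_j}.$$

This is an unbiased estimate of $\nabla F_i(x)-\nabla F_i(y)$, and it costs at most $2\bar L/\lambda$ calls in expectation. Every use draws new variables.

**Walking tokens.** A sparse random set of nodes launches tokens. Each token makes $K\approx\log S$ steps of SVRG (Johnson and Zhang, 2013) on a proximal subproblem, and walks at random for $O(\chi)$ rounds between steps. This takes no longer than the gossip that follows. The result acts as a gradient step that is $K$ times longer than usual, so acceleration needs only $\sqrt{\kappa/K}$ iterations. The total is $\chi K\sqrt{\kappa/K}=\chi\sqrt{\kappa K}$ rounds.

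Optimization along random walks is studied by Johansson et al. (2009) and Hendrikx (2023). The outer loop is an inexact accelerated proximal method in the spirit of Monteiro and Svaiter (2013). As in Carmon et al. (2022) and Li and Lin (2024), errors are charged to Bregman divergences that the usual analysis discards.

**Nested anchors.** Tokens need an estimate of the global gradient at a reference point $w_0$. We build it from a telescoping sum over anchors $w_0,\dots,w_J$ that change more and more rarely, as in nested variance reduction (Zhou et al., 2020). Each anchor has its own loopless Katyusha momentum (Allen-Zhu, 2017; Kovalev et al., 2020). Differences between slow anchors are sampled in advance and mixed thoroughly, several at a time, and are kept in a *stock*. The full gradient at $w_J$ is handled by gradient tracking (Nedić et al., 2017).

Given $S$, set

$$K=\lceil\ln S\rceil+3,\quad\eta=\frac1{500L},\quad\alpha=K\eta,\quad\tau=\frac{\sqrt{\mu\alpha}}8,\quad q=\min\Big\{1,\frac K{S^2}\Big\},\quad\rho=\frac{2^{-21}}{KS^2}.$$

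Let $p_*=\max\{\tau,\sqrt{K\bar L/(mnL)}\}$ and $J=\max\{1,\lfloor\log_4(1/p_*)\rfloor\}$. For $a=1,\dots,J$ set

$$p_a=4^{-a},\qquad\omega_a=2^{-\min\{a,J-a\}},\qquad\theta_a=\omega_ap_a,\qquad\lambda_a=L\min\{2^aS,\ m\theta_a/K\}.$$

Finally, $\omega_0=1$ and $\theta_0=1-\tau-\sum_{a\ge1}\theta_a$.

---

**Algorithm 1: WALK-VR**

**Input:** $z=w_0=\dots=w_J=x_{\rm in}$, $h=\nabla\mathbf F(x_{\rm in})$, and empty stocks $1,\dots,J$.

Repeat $N$ times. A superscript $+$ marks the value for the next iteration.

1. $x=\tau z+\sum_{a=0}^J\theta_aw_a$.
2. For $a=1,\dots,J$: if stock $a$ is empty, fill it with $a^3$ independent copies of the stack $\mathrm{Mix}_{16^{-a}\rho}(\Gamma^{\lambda_a}(w_{a-1},w_a))$, all mixed in the same rounds. Remove the first element $\delta_a$ from stock $a$.
3. $v=h+\sum_{a=1}^J\delta_a$.
4. Each node independently launches a token with probability $q$. A token starts with $U_0=0$. For $t=0,\dots,K-1$, its current host $i$ computes
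$$\Gamma_t=\Gamma_i^L(x_i+U_t,w_{0,i}),\qquad G_t=v_i+\Gamma_t,\qquad U_{t+1}=U_t-\eta(G_t+U_t/\alpha),$$
and the token then walks for $\lceil2\chi\rceil$ rounds. In each round it moves from $j$ to $j'$ with probability $\mathbf M_{j'j}$, where $\mathbf M$ is the current matrix.
5. Each token delivers $\hat U=\frac1K\sum_{t<K}U_t$ and $\hat G=\frac1K\sum_{t<K}G_t$ to its final host. Node $i$ sets $u_i=\frac1q\sum\hat U$ and $g_i=\frac1q\sum\hat G$, summing over the tokens it holds.
6. $w_0^+=\mathrm{Mix}_\rho(x+u)$ and $z^+=\frac1{1+\tau}\mathrm{Mix}_\rho(z+\tau x-\frac{2\tau}\mu g)$.
7. For $a=1,\dots,J$: with probability $p_a$, set $w_a^+=w_0$ and empty stocks $a$ and $a+1$ (if it exists). Otherwise $w_a^+=w_a$. These coins come from a shared seed.
8. $h^+=\mathrm{Mix}_\rho(h+\nabla\mathbf F(w_J^+)-\nabla\mathbf F(w_J))$.

**Output:** $w_0$.

---

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold, let $1\le S\le\sqrt{\min\{m,\kappa\}}$ and $0<\varepsilon\le\frac12$. With $N=\lceil\frac7\tau\ln\frac{72}\varepsilon\rceil$, Algorithm 1 returns an $\varepsilon$-solution, and*

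$$N_s=O\Big(\Big(n+\sqrt{\frac{n\bar\kappa}m}+\frac{\bar\kappa}{S\sqrt\kappa}\Big)\log\frac1\varepsilon\Big),\qquad N_c=O\Big(\chi\sqrt{\kappa\log2S}\,\log\frac1\varepsilon\Big).$$

The proof is in Appendix A. For $S=\sqrt{\min\{m,\kappa\}}$ the third term of $N_s$ is at most the sum of the other two, because $\bar\kappa\le n\kappa$. The two ends of the range give the following.

**Corollary 4.2.** *Under Assumptions 3.1–3.3:*

1. *$O(\chi\sqrt\kappa\log\frac1\varepsilon)$ rounds and $O((n+\sqrt{n\bar\kappa/m}+\bar\kappa/\sqrt\kappa)\log\frac1\varepsilon)$ calls per node suffice.*
2. *Linear speedup is attained with $O(\chi\sqrt{\kappa\log(2\min\{m,\kappa\})}\log\frac1\varepsilon)$ rounds.*

For instance, if $\bar L=L$, $m\ge n$ and $\kappa\ge n^2$, part 1 replaces the $\sqrt{n\kappa}$ calls of ADOM+VR by $\sqrt\kappa$ with no loss in rounds.

**Remark 4.3.** Refilling a stock sends up to $J^3=O(\log^32\kappa)$ vectors per link in a round, whereas ADOM+VR sends $O(1)$. All other rounds send $O(1)$ vectors per link in expectation. We have not optimized the numerical constants.

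## 5 Lower Bounds

The usual hard instances split the chain function of Nesterov (2004) between two distant sets of nodes, so that one oracle call advances the chain by one link. We replace each link by a convex *threshold gate*, which opens only after the contributions of more than $k$ types of nodes have been collected in one place. The gate reduces the curvature by a factor of order $k$, so the chain has effective length $\sqrt{\kappa/k}$.

A method can collect the contributions one after another in about $\chi k$ rounds. It can also compute them in parallel, but then they must meet. If few nodes compute and the network is reshuffled at random, this takes about $\chi\log(S/\chi)$ rounds. Taking $k\approx\log(S/\chi)$ makes both options equally slow.

Our network uses the rotating stars of Kovalev et al. (2021). Yarmoshik and Klimenko (2026) combined such stars with an expander in a different way. Woodworth et al. (2021) used a non-quadratic chain to limit the benefit of local steps in stochastic optimization. Assigning independent copies of a chain to the summands follows Hendrikx et al. (2021).

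### 5.1 First-order Decentralized Algorithms

We use the span model of Hendrikx et al. (2021) and Metelev et al. (2024), with $x_{\rm in}=0$. Node $i$ has a memory $\mathcal H_i$, which is a linear subspace and initially equals $\{0\}$.

1. An oracle call selects $j$ and $x\in\mathcal H_i$, and adds $\nabla f_{ij}(x)$ and the conjugate gradient $\nabla f_{ij}^*(x)$ to $\mathcal H_i$.
2. A communication round replaces each $\mathcal H_i$ by the span of $\mathcal H_i$ and the memories of the neighbors of $i$.

Node $i$ outputs a point of $\mathcal H_i$. All decisions may be randomized and centrally coordinated, and may depend on the functions and on the graphs of past rounds. They may not depend on future graphs. ADOM+VR and WALK-VR are both of this form.

As in the cited works, the hard instance is defined on $\ell_2$. The proof of Theorem 4.1 applies there without change.

### 5.2 Strongly Convex Case

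**Theorem 5.1.** *There are absolute constants $c_0,\chi_0,\kappa_0>0$ with the following property. Let*

$$m\ge\chi\ge\chi_0,\qquad\kappa\ge\kappa_0,\qquad\kappa\le\bar\kappa\le n\kappa,\qquad1\le S\le\min\{m,\kappa\}.$$

*Then there are functions satisfying Assumptions 3.1 and 3.2, and a random sequence of undirected graphs that always satisfies Assumption 3.3, such that for every $\varepsilon\le\kappa^{-4}$ and every first-order decentralized algorithm returning an $\varepsilon$-solution,*

$$N_s\le\frac{\bar\kappa}{S\sqrt\kappa}\ln\frac1\varepsilon\quad\Longrightarrow\quad N_c\ge c_0\,\chi\sqrt{\kappa\ln(2+S/\chi)}\,\ln\frac1\varepsilon.$$

The proof is in Appendix B. Expectations here include the choice of the graphs, so the theorem applies to every method whose guarantees hold for all admissible graph sequences.

**Corollary 5.2.** *Fix a constant $C\ge1$. In the setting of Theorem 5.1, let $m/\chi$ and $\kappa/\chi$ be large enough in terms of $C$. Then, with constants depending only on $C$:*

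1. *A method with $N_c\le C\chi\sqrt\kappa\ln\frac1\varepsilon$ needs $N_s=\Omega\big(\frac{\bar\kappa}{\chi\sqrt\kappa}\log\frac1\varepsilon\big)$, however large $m$ is.*
2. *If $\bar L=nL$ and $\kappa\ge m\ge\chi^4$, a method with $N_s\le C(n+\sqrt{n\bar\kappa/m})\ln\frac1\varepsilon$ needs $N_c=\Omega(\chi\sqrt{\kappa\log m}\log\frac1\varepsilon)$. This matches Corollary 4.2.*

*Proof.* For part 1, apply Theorem 5.1 with $S$ a sufficiently large multiple of $\chi$. For part 2, take $S=\sqrt m/(2C)$. ∎

So the optimality of ADOM+VR depends on $\bar L/L$. For bounded $\chi$ and $\bar L=nL$, its oracle complexity is optimal among methods with the optimal number of rounds. For $\bar L\ll nL$, Corollary 4.2 can improve it polynomially.

**Remark 5.3.** The round bounds of Theorems 4.1 and 5.1 agree up to constants if $\chi=O(1)$, if $S=O(1)$, or if $S\ge\chi^2$. In the remaining range they differ by at most $O(\sqrt{\log\chi})$, and we do not close this gap. The proof of Theorem 5.1 needs an unpredictable network, so it says nothing about static graphs.

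**Remark 5.4.** The first two terms of $N_s$ come from the single-machine problem. They are necessary when $\bar\kappa\ge mn$ (Lan and Zhou, 2018). When $\bar\kappa\ll mn$, a logarithmic factor can be saved on one machine (Hannah et al., 2018). We do not pursue this refinement.

# Supplementary Material

## A Proof of Theorem 4.1

Since $K\le4S\le4\min\{m,\kappa\}$ and $S^2\le m$, the parameters satisfy

$$\mu\alpha\le\tfrac1{125},\qquad\tau\le\tfrac1{80},\qquad qm\ge\max\{1,K/4\},\qquad1/q\le S^2.$$

From $\omega_a=\max\{2^{-a},2^{a-J}\}$ we also get

$$\theta_0\ge\tfrac12\ge\theta_1\ge\dots\ge\theta_J=p_J\ge\tau,\qquad\theta_a\ge8^{-a}\ \ (a\ge1),\qquad\sum_{a\ge1}\omega_a\le3,\qquad\sum_{a\ge1}\frac1{\theta_a}\le\frac2{p_J}.$$

For a random vector, $\mathrm{Var}$ denotes the mean squared distance to its expectation. Let $D_i(x,y)=F_i(x)-F_i(y)-\langle\nabla F_i(y),x-y\rangle$ and

$$Q_i(x,y)=\max\Big\{\frac{\|\nabla F_i(x)-\nabla F_i(y)\|^2}L,\ \sum_j\frac{\|\nabla f_{ij}(x)-\nabla f_{ij}(y)\|^2}{nL_{ij}}\Big\}.$$

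The function $\sqrt{Q_i}$ is symmetric and satisfies the triangle inequality. Convexity and smoothness, and the independence of the variables $\xi_j$, give

$$Q_i(x,y)\le2D_i(x,y)\le L\|x-y\|^2,\qquad\mathrm{Var}\,\Gamma_i^\lambda(x,y)\le\lambda Q_i(x,y).\tag{3}$$

**Conditioning.** In Lemmas A.1–A.5 we fix one iteration and condition on everything before it, except for the contents of unused stock elements. These contents have influenced nothing so far, and a stock is empty whenever one of its two anchors has just changed. Hence $\delta_a=P_a\Gamma^{\lambda_a}(w_{a-1},w_a)$, where the $P_a$ are fixed matrices and the samples are independent across nodes and across $a$. All matrices used during the iteration are fixed as well. We write $\mathbb E_v$ and $\mathrm{Var}_v$ when we also condition on $v$.

Let $\gamma_0=\frac1m\sum_i\nabla F_i(w_{0,i})$. Line 8 keeps $\bar h$ equal to the mean of $\nabla\mathbf F(w_J)$, so $\mathbb E\bar v=\gamma_0$.

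**A test token.** For the analysis we add one token that starts at a uniformly random node. Let $I_t$ be its host at step $t$, and let $U_t,\Gamma_t,G_t,\hat U,\hat G$ refer to this token. By double stochasticity, each $I_t$ is uniform, and it is independent of $v$. Put $X_t=x_{I_t}+U_t$. The symbols $I,U,X,\Gamma,G$ without an index denote these variables at an independent uniform time in $\{0,\dots,K-1\}$. Define

$$\mathcal R=\mathbb E\|U\|^2+\mathbb E\|U_K\|^2,\qquad\mathcal V=\mathbb E\|\Gamma\|^2,\qquad\mathcal E=\mathbb E|v-\gamma_0|^2,$$

$$\mathcal B_a=\mathbb ED_I(\bar w_a,X)+\frac L2|w_a|^2_\perp,\qquad\mathcal B=\sum_{a=0}^J\theta_a\mathcal B_a,\qquad\mathcal C=\tau^2|z|^2_\perp+\frac\alpha L|h|^2_\perp+\sum_{a=0}^J\theta_a|w_a|_\perp^2.$$

Line 1 gives $|x|^2_\perp\le2\mathcal C$.

Let $H_i(y)=F_i(y)-\langle\nabla F_i(w_{0,i})-\gamma_0,y\rangle$. These functions average to $F$ and have the same Bregman divergences $D_i$. Therefore

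$$\ell(y):=F(y)-\mathbb ED_I(y,X)=\mathbb E[H_I(X)+\langle\nabla H_I(X),y-X\rangle]\tag{4}$$

is affine. Given $(v,I,U)$, the mean of $\gamma_0+\Gamma$ is $\nabla H_I(X)$. So the slope of $\ell$ is $\gamma_0+\mathbb E\Gamma=\mathbb EG$.

**Lemma A.1.** *We have $\mathbb E_v\bar u=\mathbb E_vU$, $\mathbb E\bar g=\mathbb EG$, and*

$$\mathbb E\,\mathrm{Var}_v\bar u\le\frac{\mathcal R}{qm},\qquad\mathbb E|u|^2\le\frac{2\mathcal R}q,\qquad\alpha^2\mathbb E\|\bar g\|^2\le4\mathcal R,\qquad\alpha^2\mathbb E|g|^2\le\frac{4\mathcal R}q.$$

*Proof.* Given $v$, both $\bar u$ and $u_i$ are sums of independent contributions, one for each launching node. Summing their means and second moments gives

$$\mathbb E_v\bar u=\mathbb E_v\hat U,\qquad\mathrm{Var}_v\bar u\le\frac{\mathbb E_v\|\hat U\|^2}{qm},$$

$$\mathbb E_vu_i=\mathbb E_v[\hat U\mid I_K=i],\qquad\mathrm{Var}_vu_i\le\frac1q\mathbb E_v[\|\hat U\|^2\mid I_K=i].$$

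The same holds for $g$ and $\hat G$. Summing the token recursion gives $\alpha\hat G=-(U_K+\hat U)$. Thus $\mathbb E\|\hat U\|^2\le\mathcal R$ and $\alpha^2\mathbb E\|\hat G\|^2\le2\mathcal R$. The claims follow from $q\le1\le qm$. ∎

**Lemma A.2.** *For all $a,a'\in\{0,\dots,J\}$,*

$$\frac1m\sum_iQ_i(w_{a,i},w_{a',i})\le8(\mathcal B_a+\mathcal B_{a'}).\tag{5}$$

*Moreover, $\mathcal V\le16L\mathcal B$ and $\mathcal E\le2|h|^2_\perp+48L\mathcal B/K$.*

*Proof.* By (3),

$$\mathbb EQ_I(X,w_{a,I})\le2\mathbb EQ_I(\bar w_a,X)+2\mathbb EQ_I(\bar w_a,w_{a,I})\le4\mathcal B_a.$$

The left side of (5) equals $\mathbb EQ_I(w_{a,I},w_{a',I})$, so (5) follows by passing through $X$. Also $\mathcal V\le2L\,\mathbb EQ_I(X,w_{0,I})\le8L\mathcal B_0\le16L\mathcal B$.

Let $\mathcal Q_a$ be the left side of (5) with $a'=a-1$, and let $\rho_a=16^{-a}\rho$. The stack $\mathbb Ev-\gamma_0$ has zero mean over the nodes. Hence, with sums over $a\ge1$,

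$$|\mathbb Ev-\gamma_0|^2\le\Big(|h|_\perp+\sum_a\sqrt{\rho_aL\mathcal Q_a}\Big)^2\le2|h|^2_\perp+\sum_a2^{a+1}\rho_aL\mathcal Q_a.$$

Split the noise of $\delta_a$ into its mean over the nodes and the remainder. Independence and (3) give

$$\mathbb E|v-\mathbb Ev|^2\le\sum_a\Big(\frac1m+\rho_a\Big)\lambda_a\mathcal Q_a.$$

Each of $2^{a+1}\rho_aL$, $\lambda_a/m$ and $\rho_a\lambda_a$ is at most $L\theta_a/K$. Finally, (5) and the monotonicity of $\theta_a$ give $\sum_a\theta_a\mathcal Q_a\le16\mathcal B$. ∎

The next lemma shows that the tokens make the progress of a step of length $\alpha=K\eta$.

**Lemma A.3.**

$$\mathbb EF(\bar w_0^+)\le\ell(\bar x)-\frac{\mathcal R}{8\alpha}+6\eta\mathcal V+3\alpha\mathcal E+\frac2\eta|x|^2_\perp.$$

*Proof.* *Step 1: dependence between the token and its host.* Let $y_i^t=\mathbb E_v[U_t\mid I_t=i]$ and $b_i^t=\mathbb E_v[\Gamma_t\mid I_t=i]$. Then $y^0=0$ and

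$$y^{t+1}=P\big((1-\tfrac1K)y^t-\eta(v+b^t)\big),$$

where $P$ is the product of the $\lceil2\chi\rceil$ matrices of this part of the walk. It contracts $|\cdot|^2_\perp$ by a factor $e^{-2}<\frac14$. Therefore

$$|y^{t+1}|_\perp^2\le\tfrac12|y^t|^2_\perp+\eta^2\big(|v|^2_\perp+\mathbb E_v\|\Gamma_t\|^2\big).$$

Summing gives $\frac1K\sum_{t<K}\mathbb E|y^t|^2_\perp\le2\eta^2(\mathcal E+\mathcal V)$. The stacks $e_i^t=\bar x+\bar y^t-x_i-y_i^t$ have zero mean over the nodes and satisfy

$$\frac1K\sum_{t<K}\mathbb E|e^t|^2\le2|x|^2_\perp+4\eta^2(\mathcal E+\mathcal V).\tag{6}$$

Given $v$ and $I_t=i$, the mean of $X_t+e_i^t$ is $\bar x+\bar y^t$. Apply Jensen's inequality to $H_i$, average over $i$, and use smoothness:

$$\begin{aligned}F(\bar x+\bar y^t)&\le\mathbb E_vH_{I_t}(X_t+e^t_{I_t})\le\mathbb E_vH_{I_t}(X_t)+\mathbb E_v\langle\gamma_0+\Gamma_t,e^t_{I_t}\rangle+\frac L2|e^t|^2\\&\le\mathbb E_vH_{I_t}(X_t)+\eta\,\mathbb E_v\|\Gamma_t\|^2+\frac1{2\eta}|e^t|^2.\end{aligned}$$

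The term with $\gamma_0$ vanishes because $\bar e^t=0$. Averaging over $t$ and using convexity and (6), we get

$$\mathbb EF(\bar x+\mathbb E_vU)\le\mathbb EH_I(X)+3\eta\mathcal V+2\eta\mathcal E+\frac1\eta|x|^2_\perp.\tag{7}$$

*Step 2: comparison with $\ell$.* By (4) and Young's inequality,

$$\begin{aligned}\mathbb EH_I(X)-\ell(\bar x)&=\mathbb E\langle\Gamma,x_I-\bar x\rangle+\mathbb E\langle\gamma_0-v_I,U\rangle+\mathbb E\langle G,U\rangle\\&\le\eta\mathcal V+\frac{|x|^2_\perp}{4\eta}+\alpha\mathcal E+\frac{\mathbb E\|U\|^2}{4\alpha}+\mathbb E\langle G,U\rangle.\end{aligned}\tag{8}$$

*Step 3: descent along the walk.* Let $A_t=G_t+U_t/\alpha$. Expanding $\|U_t-\eta A_t\|^2$ and summing gives

$$\frac1K\sum_{t<K}\langle A_t,U_t\rangle=-\frac{\|U_K\|^2}{2\alpha}+\frac\eta{2K}\sum_{t<K}\|A_t\|^2.$$

The average of the $A_t$ is $-U_K/\alpha$, and it minimizes their mean squared deviation. So

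$$\frac1K\sum_{t<K}\|A_t\|^2\le\frac{\|U_K\|^2}{\alpha^2}+\frac1K\sum_{t<K}\|A_t-\gamma_0\|^2.$$

The last average has expectation at most $3(\mathcal E+\mathcal V+\mathbb E\|U\|^2/\alpha^2)$. Since $\eta/\alpha=1/K\le\frac13$, we obtain

$$\mathbb E\langle G,U\rangle\le-\frac{\mathbb E\|U\|^2}{2\alpha}-\frac{\mathbb E\|U_K\|^2}{4\alpha}+\frac{3\eta}2(\mathcal E+\mathcal V).\tag{9}$$

*Step 4: sampling of the tokens.* We have $\bar w_0^+=\bar x+\bar u$. By smoothness and Lemma A.1,

$$\mathbb EF(\bar w_0^+)\le\mathbb EF(\bar x+\mathbb E_vU)+\frac{L\mathcal R}{2qm},\qquad\frac L{2qm}\le\frac{2L}K\le\frac1{8\alpha}.$$

Combining this with (7)–(9) proves the lemma. ∎

Define

$$Y_a=F(\bar w_a)-F(x^*),\qquad Z=\frac{\mu(1+\tau)}4\|\bar z-x^*\|^2,\qquad\Phi=Z+Y_0+\sum_{a\ge1}c_aY_a,$$

where $c_a=\omega_a(1+\frac\tau{6p_a})\le\frac76\omega_a$.

**Lemma A.4.**

$$\mathbb E\Phi^+\le\Big(1-\frac\tau7\Big)\Phi-\frac{\mathcal B}2-\frac{\mathcal R}{32\alpha}+2007L\mathcal C.$$

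*Proof.* The point $\bar z^+$ minimizes $\tau\langle\bar g,\cdot\rangle+\frac{\tau\mu}4\|\cdot-\bar x\|^2+\frac\mu4\|\cdot-\bar z\|^2$. Compare the values of this quadratic at $\bar z^+$ and at $x^*$, and use $\tau\langle\bar g,\bar z-\bar z^+\rangle-\frac\mu4\|\bar z^+-\bar z\|^2\le\frac{\tau^2}\mu\|\bar g\|^2$. This gives

$$Z^+\le\frac Z{1+\tau}+\frac{\tau\mu}4\|\bar x-x^*\|^2+\tau\langle\bar g,x^*-\bar z\rangle+\frac\alpha{64}\|\bar g\|^2.$$

By Lemma A.1, the last term has expectation at most $\mathcal R/(16\alpha)$, and $\mathbb E\bar g$ is the slope of $\ell$. Hence, by line 1,

$$\ell(\bar x)+\tau\langle\mathbb E\bar g,x^*-\bar z\rangle=\tau\ell(x^*)+\sum_{a=0}^J\theta_a\ell(\bar w_a).$$

By (4), $\ell(\bar w_a)=F(\bar w_a)-\mathcal B_a+\frac L2|w_a|_\perp^2$. Strong convexity and Jensen's inequality give

$$F(x^*)-\ell(x^*)\ge\frac\mu2\|\bar x+\mathbb EU-x^*\|^2\ge\frac\mu4\|\bar x-x^*\|^2-\frac\mu2\mathcal R,$$

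and $\tau\mu/2\le1/(32\alpha)$. By Lemma A.2, the error terms in Lemma A.3 satisfy

$$6\eta\mathcal V+3\alpha\mathcal E+\frac2\eta|x|^2_\perp\le240\eta L\mathcal B+6\alpha|h|^2_\perp+2000L\mathcal C\le\frac{\mathcal B}2+2006L\mathcal C.$$

Adding Lemma A.3 to the bound on $Z^+$, we find

$$\mathbb E[Y_0^++Z^+]\le\sum_{a=0}^J\theta_aY_a+\frac Z{1+\tau}-\frac{\mathcal B}2-\frac{\mathcal R}{32\alpha}+2007L\mathcal C.$$

For $a\ge1$ we have $\mathbb EY_a^+=(1-p_a)Y_a+p_aY_0$ and $c_ap_a=\theta_a+\tau\omega_a/6$. In the resulting bound on $\mathbb E\Phi^+$, the coefficient of $Y_a$ is $c_a-\tau\omega_a/6\le(1-\tau/7)c_a$. The coefficient of $Y_0$ is $1-\tau+\frac\tau6\sum_{a\ge1}\omega_a\le1-\tau/2$. That of $Z$ is also at most $1-\tau/2$. ∎

**Lemma A.5.** *Let $\mathcal W=\tau^2|z|^2_\perp+\frac\alpha L|h|^2_\perp+\sum_{a=0}^J\omega_a|w_a|^2_\perp$. Then*

$$L\,\mathbb E\mathcal W^+\le L\mathcal W-L\mathcal C+2^{-17}\Big(L\mathcal C+\mathcal B+\frac{\mathcal R}\alpha\Big).$$

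*Proof.* Line 7 and $\sum_{a\ge1}\theta_a\le1-\theta_0$ give

$$\mathbb E\sum_{a\ge1}\omega_a|w_a^+|^2_\perp=\sum_{a\ge1}\big((\omega_a-\theta_a)|w_a|^2_\perp+\theta_a|w_0|^2_\perp\big)\le\mathcal W-\mathcal C.$$

For the other three terms, use lines 6 and 8, Lemma A.1, inequality (5), and the identities $2\tau^2/\mu=\alpha/32$ and $p_J=\theta_J$:

$$\begin{aligned}\mathbb E|w_0^+|^2_\perp&\le2\rho\big(|x|^2_\perp+\mathbb E|u|^2\big)\le\rho(4\mathcal C+4\mathcal R/q),\\\tau^2\mathbb E|z^+|^2_\perp&\le3\rho\big(\tau^2|z|^2_\perp+|x|^2_\perp+(\alpha/32)^2\mathbb E|g|^2\big)\le\rho(9\mathcal C+\mathcal R/q),\\\tfrac\alpha L\mathbb E|h^+|^2_\perp&\le2\rho\tfrac\alpha L\big(|h|^2_\perp+8p_JL(\mathcal B_0+\mathcal B_J)\big)\le\rho(2\mathcal C+16\alpha\mathcal B).\end{aligned}$$

Since $\alpha L\le K$ and $1/q\le S^2$, their sum times $L$ is at most $16\rho KS^2(L\mathcal C+\mathcal B+\mathcal R/\alpha)$. Finally, $16\rho KS^2=2^{-17}$. ∎

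**Proof of Theorem 4.1.** *Accuracy.* Let $\Psi=\Phi+2^{12}L\mathcal W$. Lemmas A.4 and A.5, together with $\mathcal C\ge\tau\mathcal W$, give

$$\mathbb E\Psi^+\le\Big(1-\frac\tau7\Big)\Phi+2^{12}L\mathcal W-2^{11}L\mathcal C\le\Big(1-\frac\tau7\Big)\Psi.$$

Initially $Z$ and all $Y_a$ are at most $\mu R_0^2/2$, and $L\mathcal W\le\alpha\mu^2R_0^2\le\mu R_0^2/125$. So the initial value of $\Psi$ is at most $36\mu R_0^2$. At all times $|w_0-x^*|^2\le2\Psi/\mu$. After $N$ iterations we thus have $\mathbb E|w_0-x^*|^2\le72e^{-\tau N/7}R_0^2\le\varepsilon R_0^2$.

*Rounds.* Note that $N=O(\sqrt{\kappa/K}\log\frac1\varepsilon)$ and $J^3\le4^J\le1/\tau\le N$. Lines 4, 6 and 8 take $O(\chi K)$ rounds per iteration. Stock $a$ is filled at the start, after it runs out, and after line 7 empties it. The expected number of fillings is therefore at most

$$1+N(a^{-3}+5\cdot4^{-a})=O(N/a^3).$$

Each takes $O(\chi(K+a))$ rounds. Summing over $a$ gives $N_c=O(\chi KN)=O(\chi\sqrt{\kappa K}\log\frac1\varepsilon)$.

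*Oracle calls.* Put $\beta=\bar L/L\le n$, so that $p_*\le2$. Initialization costs $n$ calls. The other expected costs per node and per iteration are as follows.

- Full gradients at $w_J$ cost $np_J\le4np_*$.
- In each of the $K$ steps a node hosts $q$ tokens on average. Tokens therefore cost at most $2qK\beta\le2K^2\beta/S^2=O(\beta/S)$.
- Each stock receives $O(N)$ elements in total, in expectation. The cost of the stocks is thus of order
$$\sum_a\frac{\bar L}{\lambda_a}\le\frac\beta S+\frac{2K\beta}{mp_J}\le\frac\beta S+16np_*,$$
because $K\beta/m\le np_*^2$ and $1/p_J\le\max\{4,1/p_*\}$.

Hence $N_s=O\big(n+N(n\tau+\sqrt{nK\beta/m}+\beta/S)\big)$, which gives the stated bound. ∎

## B Proof of Theorem 5.1

We use one fact about expanders. There is an absolute constant $\lambda_0\in(0,1]$ such that, for every even $g\ge4$, some 3-regular graph on $g$ vertices has second smallest Laplacian eigenvalue at least $\lambda_0$. For large $g$ this follows from Bollobás (1988) and Cheeger's inequality. For the finitely many other $g$, take any connected 3-regular graph.

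Set

$$\chi_0=\frac{96}{\lambda_0},\quad s=\Big\lfloor\frac\chi{\chi_0}\Big\rfloor,\quad k=\max\Big\{1,\Big\lfloor\log_4\frac S{2^{13}\chi}\Big\rfloor\Big\},\quad g=4k\Big\lfloor\frac m{8sk}\Big\rfloor,\quad b=\Big\lfloor\frac{\bar L}L\Big\rfloor.$$

We have $8sk\le m$. For $k=1$ this follows from $m\ge\chi$, and otherwise $8sk\le8\chi4^k\le S\le m$. Consequently $2sg\le m\le4sg$.

Split the nodes into $g$ *groups*, each of size between $2s$ and $4s$. In every group, designate $s$ *workers* and $s$ other nodes as *relays*. Give each group a *type* $c\in[2k]=\{1,\dots,2k\}$, using all types equally often.

### B.1 The network

Divide time into *stages* of $s$ rounds. For each stage, place the groups on the vertices of the expander by an independent uniformly random bijection. In the $r$-th round of the stage, each group forms a star centered at its $r$-th relay, with edge weights $1/(4s)$. Centers of adjacent groups are joined by edges of weight $1/3$. Let $\mathbf L$ be the weighted Laplacian, and let $\mathbf W=\mathbf L/4$.

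**Lemma B.1.** *These matrices satisfy Assumption 3.3.*

*Proof.* All weighted degrees are at most 2. So $\mathbf I-\mathbf W$ is doubly stochastic, and the spectrum of $\mathbf W$ lies in $[0,1]$. Let $x\in\mathbb R^m$ have zero mean. Let $y_B$ be its value at the center of group $B$, and let $\bar y$ be the mean of the $y_B$. Then

$$\|x\|^2\le\sum_i(x_i-\bar y)^2\le2\sum_B\sum_{i\in B}(x_i-y_B)^2+8s\sum_B(y_B-\bar y)^2\le\frac{24s}{\lambda_0}x^\top\mathbf Lx\le\chi\,x^\top\mathbf Wx.$$

Thus the eigenvalues of $\mathbf I-\mathbf W$ on zero-mean vectors lie in $[0,1-\chi^{-1}]$. ∎

### B.2 The functions

For $c\in[2k]$, define a closed convex cone in $\mathbb R^{2k}\times\mathbb R$ and the associated gate:

$$\mathcal K_c=\Big\{(y,\xi):\ |y_j|\le y_c\ \text{for all }j,\quad\frac1k\sum_jy_j\le y_c+\xi\Big\},\qquad\psi_c=\frac12\mathrm{dist}^2(\cdot,\mathcal K_c).$$

The function $\psi_c$ is convex and 1-smooth. Its gradient at a point is that point minus its projection onto $\mathcal K_c$. In particular, $\nabla\psi_c(0)=0$.

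**Lemma B.2.**

1. *Let $c\in A\subseteq[2k]$ and $|A|\le k$. If $y$ is supported on $A$, then $\nabla\psi_c(y,0)=(y',0)$ with $y'$ supported on $A$.*
2. *If $0\le a'\le a$, then $\nabla\psi_c(a\mathbf 1,a')=\frac{a-a'}2\big(\frac1k\mathbf 1-e_c,\,-1\big)$.*

*Proof.* For part 1, let $\tilde y$ be the projection of $y$ onto the cone $\{|y_j|\le y_c\text{ for all }j\}$. It is supported on $A$, since setting the other coordinates to zero preserves feasibility and does not increase the distance. Then $\frac1k\sum_j\tilde y_j\le\frac{|A|}k\tilde y_c\le\tilde y_c$. So $(\tilde y,0)$ also satisfies the last constraint and is the projection of $(y,0)$ onto $\mathcal K_c$.

For part 2, the last constraint has normal $\nu=(\frac1k\mathbf 1-e_c,-1)$ with $\|\nu\|^2=2$, and the point violates it by $a-a'$. Projecting onto this half-space subtracts $\frac{a-a'}2\nu$. In the result, all $y_j$ with $j\ne c$ equal $a-\frac{a-a'}{2k}\ge0$, and $y_c$ is at least as large. So the result lies in $\mathcal K_c$ and is the projection onto $\mathcal K_c$. ∎

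Write $y\in\ell_2$ as a sequence of *layers* $y_1,y_2,\ldots\in\mathbb R^{2k}$. With the constant $y_0=\mathbf 1$, let

$$T_c(y)=\sum_{l\ge0}\psi_c(y_l,y_{l+1,c}).$$

Terms whose indices have the same parity use disjoint coordinates, so $T_c$ is convex and 2-smooth.

The optimization variable consists of $b$ *copies*, $x=(x^{(1)},\dots,x^{(b)})\in\ell_2^b$. Let $\gamma=(L-\mu)/2$ and

$$f_{ij}(x)=\frac\mu2\|x\|^2+\begin{cases}n\gamma\,T_c(x^{(j)}),&\text{if }i\text{ is a worker of type }c\text{ and }j\le b,\\0,&\text{otherwise.}\end{cases}$$

**Lemma B.3.** *Let $\kappa\ge2$. These functions satisfy Assumptions 3.1 and 3.2, and $R_0^2\le b\kappa^2/16$. Layer $l$ of every copy of $x^*$ equals $\zeta^l\mathbf 1$, where $\zeta\in(0,1)$ and $\ln(1/\zeta)\le8\sqrt{k/\kappa}$.*

*Proof.* Each $F_i$ is $\mu$-strongly convex and has smoothness at most $\mu+2\gamma=L$. The average smoothness of its summands is at most $\mu+2b\gamma\le bL\le\bar L$. Lemma B.2(2) gives $\|\nabla T_c(0)\|=\frac12$, so $R_0^2\le b\gamma^2/(4\mu^2)\le b\kappa^2/16$.

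Let $\phi=sg/m\ge\frac14$ be the fraction of workers. The average of $\frac1k\mathbf 1-e_c$ over $c$ is $\frac1{2k}\mathbf 1$. By Lemma B.2(2), at the stated point every coordinate of $\nabla F$ in layer $l$ equals

$$\mu\zeta^l+\frac{\phi\gamma}{4k}\big[(\zeta^l-\zeta^{l+1})-(\zeta^{l-1}-\zeta^l)\big].$$

This vanishes if we choose $\zeta\in(0,1)$ with $(1-\zeta)^2/\zeta=4k\mu/(\phi\gamma)$. The right side is at most $64k/\kappa$, and $\ln(1/\zeta)\le(1-\zeta)/\sqrt\zeta$. ∎

### B.3 Spread of information

A *state* is a pair $(l,A)$ with *level* $l\ge0$ and nonempty $A\subseteq[2k]$. For $l\ge1$, let $V(l,A)$ be spanned by all coordinates of the layers $1,\dots,l-1$ and the coordinates $A$ of layer $l$. Let $V(0,A)=\{0\}$.

If $l\ge1$, $c\in A$ and $|A|\le k$, then

$$\nabla T_c\big(V(l,A)\big)\subseteq V(l,A).\tag{10}$$

Indeed, the terms of $T_c$ with index below $l$ involve only coordinates of $V(l,A)$. The term with index $l$ is covered by Lemma B.2(1). Later terms have zero gradient.

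Assign each oracle call to the stage of the next round, whether or not that round is performed. We keep a state for each group and each copy $j$. It is initially $(0,[2k])$, and in every stage it is updated in two steps.

- **Merge.** Consider the states, at the start of the stage, of the group and its three neighbors. Take the largest level, and the union of the sets $A$ at that level.
- **Activate.** Suppose that some worker of the group makes a call to summand $j$ during the stage, and let $c$ be its type. Replace $(l,A)$ by $(l,A\cup\{c\})$ if $|A\cup\{c\}|\le k$, and by $(l+1,\{c\})$ otherwise.

Let $V_B$ be the product, over the copies, of the subspaces given by the states of group $B$.

**Lemma B.4.** *Throughout a stage, all memories in group $B$ lie in the updated subspace $V_B$.*

*Proof.* We use induction on the stages. Before the $r$-th round, relay $r$ has heard only from relays $1,\dots,r-1$, each in the round in which it was the center. Oracle calls at a relay only rescale vectors. So, by induction on $r$, the memory that relay $r$ sends as a center lies in the old $V_B$.

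Only centers send to other groups. Hence everything that enters $B$ during the stage lies in its merged subspace, which is contained in the updated $V_B$.

By (10), the updated $V_B$ is invariant under $\nabla f_{ij}$ for every summand called in $B$ during the stage. It is then invariant under $\nabla f^*_{ij}$ too. Indeed, for $u\in V_B$, minimize $f_{ij}-\langle u,\cdot\rangle$ over $V_B$. The gradient at the minimizer lies in $V_B\cap V_B^\perp=\{0\}$, so the minimizer is $\nabla f_{ij}^*(u)$. ∎

Let $T$ be the number of stages that the algorithm enters, so that $\mathbb ET\le N_c/s+1$. Let $n_j$ be the total number of calls to summand $j$ over all nodes.

**Lemma B.5.** *For each copy $j$ there is a random integer $r_j\ge0$ such that, at termination, at least three quarters of the groups have level at most $r_j$, and*

$$k\,\mathbb Er_j\le9\,\mathbb ET+6\cdot4^k\,\mathbb En_j/g.$$

*Proof.* Define the *height* of $(l,A)$ as $lk+\min\{|A|,k\}$. Activation raises the height by at most one, because the level can rise only if $|A|\ge k$.

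We maintain a threshold $r$, initially zero. A group is *high* if its level exceeds $r$. Its *weight* is $2^{\text{height}-(r+1)k}\ge2$ if it is high, and zero otherwise. Let $P$ be the average weight of the groups. Raising $r$ by one multiplies $P$ by at most $2^{-k}$. After each stage we raise $r$ until $P\le2^{-k}$. Between stages, the fraction of high groups is then at most $2^{-k-1}\le\frac14$. We take $r_j$ to be the final threshold.

*Merging.* If exactly one group in the closed neighborhood of $B$ is high, then $B$ receives its weight. If several are high, the new weight of $B$ is at most $2^k$ times the weight of one with the largest level. So the total weight after merging is at most

$$\sum_{B'}\mathrm{weight}(B')\,\big(4+2^kM_{B'}\big).$$

Here $M_{B'}$ counts the pairs $(B,B'')$ such that $B''\ne B'$ is high and both $B'$ and $B''$ lie in the closed neighborhood of $B$.

Given the position of $B'$, there are $4\cdot3$ choices for the positions of $B$ and $B''$. The bijection of the stage is independent of the states at its start. So each position other than that of $B'$ holds a uniformly random other group. If $B'$ is high, that group is high with probability at most $2^{-k-1}$. Conditionally on the earlier stages, the average weight $P'$ after merging therefore satisfies

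$$\mathbb EP'\le\big(4+2^k\cdot12\cdot2^{-k-1}\big)P=10P.$$

*Activating.* Weights of high groups at most double, and a group that becomes high has weight 2. If a fraction $\sigma$ of the groups is activated, the average weight becomes at most $2P'+2\sigma$.

*The potential.* Let $\Lambda=\ln(1+4^kP)$. The threshold is raised only when $u=4^kP>2^k$. Each raise thus lowers $\Lambda$ by at least

$$\ln\frac{1+u}{1+2^{-k}u}\ge\ln\frac{1+2^k}2\ge\frac k2\ln2\ge\frac k3.$$

If the stage changes $(\Lambda,r)$ to $(\Lambda^+,r^+)$, it follows that

$$\Lambda^++\frac k3(r^+-r)\le\ln\big(1+4^k(2P'+2\sigma)\big)\le\ln(1+2\cdot4^kP')+2\cdot4^k\sigma.$$

By Jensen's inequality, the conditional expectation of the last logarithm is at most $\ln(1+20\cdot4^kP)\le\Lambda+3$.

The event $\{T\ge t\}$ is determined before the bijection of stage $t$ is revealed. Multiply the inequality for stage $t$ by the indicator of this event, take expectations, and sum over $t\le t_0$. The potential starts at zero and is nonnegative, and the fractions $\sigma$ sum to at most $n_j/g$. Letting $t_0\to\infty$ gives $\frac k3\mathbb Er_j\le3\mathbb ET+2\cdot4^k\mathbb En_j/g$. ∎

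### B.4 Completion of the proof

Let $E=\sqrt\kappa\ln\frac1\varepsilon$. We may assume $N_c<\infty$. Suppose that, for each copy $j$, at least three quarters of the groups end at level at most $r_j$. Put $\bar r=\frac1b\sum_j\mathbb Er_j$.

These groups contain at least $\frac38m$ nodes. By Lemma B.4, their outputs vanish on layer $r_j+1$ of copy $j$. Lemma B.3 and Jensen's inequality show that an $\varepsilon$-solution $x$ satisfies

$$\frac{\varepsilon b\kappa^2}{16}\ge\mathbb E|x-x^*|^2\ge\frac38\cdot2k\sum_{j\le b}\mathbb E\zeta^{2r_j+2}\ge\frac34b\,\zeta^{2\bar r+2}.$$

Since $\varepsilon\le\kappa^{-4}$, this gives $\zeta^{2\bar r+2}\le\sqrt\varepsilon$. With $\ln(1/\zeta)\le8\sqrt{k/\kappa}$ we obtain

$$k(\bar r+1)\ge\frac{\sqrt k}{32}E.\tag{11}$$

We have $k\le\max\{1,\ln\kappa\}$ and $E\ge4\sqrt\kappa\ln\kappa$. Choose $\kappa_0$ so large that $k+9\le E/128$.

*Case $S<2^{15}\chi$.* Here $k=1$. The largest level rises by at most one per stage, so we may take $r_j=T$. Then (11) gives $N_c/s+2\ge E/32$, and hence $N_c\ge sE/64$.

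*Case $S\ge2^{15}\chi$.* Here $4^k\le S/(2^{13}\chi)$. Take $r_j$ from Lemma B.5. Since $\sum_j\mathbb En_j\le mN_s\le4sgN_s$, inequality (11) gives

$$\frac{\sqrt k}{32}E\le k+9+\frac{9N_c}s+\frac{24\cdot4^ksN_s}b.$$

The oracle budget is $N_s\le\bar LE/(LS)\le2bE/S$. So the last term is at most $48\cdot2^{-13}E\le E/128$. It follows that $N_c\ge s\sqrt kE/576$.

In both cases $s\ge\chi/(2\chi_0)$, and $k$ is at least an absolute constant times $\ln(2+S/\chi)$. This proves Theorem 5.1. ∎
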